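# Small Core Sets for the Minimum Enclosing Ball Problem Are Hard to Find

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $\mathcal A$ be a set of $m$ points in $\mathbb R^n$. A subset is an $\epsilon$-core set if its minimum enclosing radius is within a factor $1+\epsilon$ of that of $\mathcal A$. One with at most $\lceil 1/(2\epsilon)\rceil+1$ points can always be found in polynomial time, but many inputs have much smaller ones. We show that efficient algorithms cannot in general exploit this when the dimension is part of the input. First, assume the randomized Exponential Time Hypothesis, fix $\eta>0$, and let $\epsilon>0$ be any computable function of $k$. Then no algorithm that is fixed-parameter tractable in $k$ finds an $\epsilon$-core set with fewer than $(1-\eta)/(2\epsilon)$ points on all inputs that have an exact core set of size $k$. Second, for every $\delta\in(0,1/2)$, it is NP-hard to distinguish inputs with an exact core set of at most $m^\delta$ points from inputs on which, for all $\epsilon$, every $\epsilon$-core set has at least $\min\{m^{1-\delta},m^{-\delta}/(2\epsilon)\}$ points. We derive corresponding results for sparse convex combinations, support vector machines, and zero-sum games.

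**Keywords:** Minimum enclosing balls, core sets, Frank–Wolfe algorithm, hardness of approximation.

**AMS Subject Classification:** 90C25, 90C60, 68Q17.

## 1 Introduction

For a finite set $\mathcal A=\{a^1,\dots,a^m\}\subset\mathbb R^n$, let $\rho_{\mathcal A}$ be the radius of its minimum enclosing ball. Given $\epsilon\ge0$, a nonempty subset $\mathcal X\subseteq\mathcal A$ is an *$\epsilon$-core set* if

$$\rho_{\mathcal A}\le(1+\epsilon)\rho_{\mathcal X}.\tag{1}$$

We call a $0$-core set *exact*. This paper asks how close an efficient algorithm can come to the smallest core set of a given input.

Bădoiu, Har-Peled, and Indyk [5] showed that there are core sets whose size depends only on $\epsilon$. Bădoiu and Clarkson [4] and Kumar, Mitchell, and Yıldırım [15] reduced the size to $O(1/\epsilon)$. Under definition (1), the worst case is about $1/(2\epsilon)$ and is attained by the regular simplex; see Brandenberg and König [8]. Yıldırım [23] and Clarkson [10] obtained core sets of size $O(1/\epsilon)$ from the Frank–Wolfe algorithm.

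The second algorithm of Yıldırım [23] uses away steps to discard points, with the aim of returning smaller core sets when the input permits it. On the random inputs reported there, with $\epsilon=10^{-3}$, the average size stays below fifteen. The simplex does not limit this aim, since it has no small core set to find. The worst-case theory leaves open whether some refinement of away steps always comes close to the best size for the input at hand.

We answer this question negatively, for all efficient algorithms, with two reductions.

The first reduction identifies the leading constant. It assumes the randomized Parameterized Inapproximability Hypothesis, which follows from the randomized Exponential Time Hypothesis (ETH). Suppose that the input has an exact core set of size $k$, and let $\epsilon>0$ be any computable function of $k$, however small. For fixed $\eta>0$, no algorithm whose running time is a computable function of $k$ times a polynomial can guarantee an $\epsilon$-core set with fewer than $(1-\eta)/(2\epsilon)$ points (Theorem 3.1). Without any assumption on the input, $\lceil1/(2\epsilon)\rceil+1$ points are attainable in polynomial time.

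The second reduction needs only $\mathrm P\ne\mathrm{NP}$ and covers accuracies down to $\epsilon=0$. For each $\delta\in(0,1/2)$, it is NP-hard to decide whether the input has an exact core set of at most $m^\delta$ points, or all its $\epsilon$-core sets have at least

$$\min\{m^{1-\delta},\;m^{-\delta}/(2\epsilon)\}$$

points (Theorem 4.1). Consequently, the smallest size cannot be approximated within $m^{1-\delta}$ when $\epsilon=0$, or within $(1/\epsilon)^{1-\delta}$ when $\epsilon\approx m^{-\gamma}$ with $0<\gamma\le1$. Both exponents are best possible. This reduction is deterministic and does not use the PCP theorem.

The closest earlier hardness results concern sparse solutions of linear systems with coefficients of either sign. Natarajan [20] proved NP-hardness. Amaldi and Kann [2], building on Arora et al. [3], excluded the factor $2^{\log^{1-\delta}m}$ unless NP has quasi-polynomial algorithms. Foster, Karloff, and Thaler [11] obtained the same type of factor when a residual is allowed. We also recall a 2026 announcement by OpenAI of polynomial-factor hardness for the closest vector problem, based on Reed–Solomon encodings, which we do not use. To our knowledge, none of these results determines the trade-off between size and accuracy for convex combinations, which is what core sets require.

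Our proofs draw on several known ideas:

- Vector-sum problems and hashing are used in parameterized inapproximability by Lin [16] and Lin et al. [17].
- Soundness against short lists of values is studied by Barto and Kozik [6] and by Guruswami, Ren, and Sandeep [13].
- Lossless expanders are a standard tool in sparse recovery [7]. We use those of Guruswami, Umans, and Vadhan [14].
- The consistency conditions of Section 4, and conditioning on them, come from the Sherali–Adams hierarchy [21].

The point of using lossless expanders is that a few hash functions can identify the members of a very long list. The number of hash functions governs the size of the planted core set, whereas the length of the list governs the size of the core sets that are ruled out.

Section 2 relates core sets to sparse convex combinations and proves a decoding lemma. Sections 3 and 4 present and analyze the two reductions. Section 5 treats related problems, and Section 6 concludes.

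### 1.1 Notation

We write $\|\cdot\|$ for the Euclidean norm, $e^j$ for a unit vector, $\mathbf 1$ for the all-ones vector, and $[q]$ for $\{1,\dots,q\}$. The symbol $\bot$ means "undefined", and $1/0=\infty$. Inputs and accuracies are rational, and time is measured in the Turing model. An algorithm is *fixed-parameter tractable* (FPT) in $k$ if its running time is at most a computable function of $k$ times a fixed polynomial in the input length. Randomized algorithms succeed with probability at least $2/3$.

## 2 Optimization Formulations

The dual of the minimum enclosing ball problem is

$$(\mathcal D)\qquad\max\Big\{\sum_iu_i\|a^i\|^2-\Big\|\sum_iu_ia^i\Big\|^2:\ u\ge0,\ \sum_iu_i=1\Big\}.$$

Its value is $\rho_{\mathcal A}^2$. For an optimal $u^*$, the center of the ball is $\sum_iu_i^*a^i$, and the points with $u_i^*>0$ lie on its boundary [23, Section 2]. As a convex quadratic program, $(\mathcal D)$ can be solved exactly in polynomial time. In particular, (1) can be checked in polynomial time.

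If $\mathcal X$ lies on a sphere with center $c$ and radius $\rho$, then translating $c$ to the origin in $(\mathcal D)$ gives

$$\rho_{\mathcal X}^2=\rho^2-\operatorname{dist}(c,\operatorname{conv}\mathcal X)^2.\tag{2}$$

The following upper bound is standard. We include it for comparison with our lower bounds.

**Lemma 2.1** *For $\epsilon>0$, an $\epsilon$-core set with at most $\lceil1/(2\epsilon)\rceil+1$ points can be computed in polynomial time.*

*Proof.* Let $K=\lceil1/(2\epsilon)\rceil+1$. If $K\ge m$, return $\mathcal A$. Otherwise compute $u^*$ and the center $c$. Choose $x^1,\dots,x^K$ successively from the support of $u^*$ so that $(x^j-c)^T\sum_{l<j}(x^l-c)\le0$. This is possible because $c$ lies in the convex hull of that support. Then $\|\sum_j(x^j-c)\|^2\le K\rho_{\mathcal A}^2$. By (2), the chosen set $\mathcal X$ satisfies

$$\rho_{\mathcal X}^2\ge(1-1/K)\rho_{\mathcal A}^2\ge\rho_{\mathcal A}^2/(1+2\epsilon),$$

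which implies (1). $\square$

Let $\mathcal A$ lie on a sphere of radius $\rho>0$ about the origin. We call $\mathcal A$ *$(K,B)$-spread* if every convex combination $w$ of $j\le K$ of its points satisfies

$$\|w\|^2\ge\frac{\rho^2}{Bj}.\tag{3}$$

**Lemma 2.2** *Let $\mathcal A$ lie on a sphere about the origin, with $0\in\operatorname{conv}\mathcal A$. Every subset whose convex hull contains the origin is an exact core set. If $\mathcal A$ is $(K,B)$-spread, then for every $\epsilon\ge0$, each $\epsilon$-core set has at least $\min\{K,1/(2B\epsilon)\}$ points.*

*Proof.* Equation (2) gives $\rho_{\mathcal A}=\rho$ and the first assertion. An $\epsilon$-core set $\mathcal X$ has $\rho_{\mathcal X}^2\ge\rho^2/(1+\epsilon)^2\ge(1-2\epsilon)\rho^2$. If $|\mathcal X|\le K$, then (2) and (3) give $1/(B|\mathcal X|)\le2\epsilon$. $\square$

**Remark 2.1** Consider the regular simplex $\{me^i-\mathbf 1:i\in[m]\}$. A convex combination of $j$ vertices has squared norm at least $m^2(1/j-1/m)$, so the simplex is $(K,(1-K/m)^{-1})$-spread for $K<m$. In both of our reductions, yes-instances produce sets with $0\in\operatorname{conv}\mathcal A$. This condition can be tested by linear programming. If it fails, we know that we have a no-instance and can output a simplex instead.

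Both reductions use hash functions $\pi_y:\Omega\to\Sigma$ indexed by $q$ *seeds* $y$. We call such a family *$(\Lambda,\Delta)$-expanding* if

$$\sum_y|\pi_y(\mathcal S)|\ge(q-\Delta)|\mathcal S|\qquad\text{for all }\mathcal S\subseteq\Omega\text{ with }|\mathcal S|\le\Lambda.\tag{4}$$

If $\Lambda\ge2$, then (4) shows that two distinct elements have the same hash for at most $2\Delta$ seeds.

**Lemma 2.3** *Let the family be $(\Lambda,\Delta)$-expanding, and let $|\mathcal S|\le\Lambda$. There are decoders $\Psi_y:\Sigma\to\mathcal S\cup\{\bot\}$ with the following properties.*

*(a) If $\Psi_y(\sigma)=z\in\mathcal S$, then $\pi_y(z)=\sigma$.*

*(b) Each $z\in\mathcal S$ satisfies $\Psi_y(\pi_y(z))=z$ for all but at most $2\Delta$ seeds.*

*Proof.* A hash class with $c\ge2$ elements satisfies $c\le2(c-1)$. By (4), there are therefore at most $2\Delta|\mathcal S|$ pairs $(z,y)$ for which $z$ shares its hash with another member of $\mathcal S$. If $\mathcal S$ is nonempty, some $z$ occurs in at most $2\Delta$ such pairs. Place this element last and order the others recursively. Let $\Psi_y(\sigma)$ be the first element with hash $\sigma$, or $\bot$ if there is none. $\square$

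We say that $z\in\mathcal S$ is *hidden at $y$* if $\Psi_y(\pi_y(z))\ne z$.

## 3 The First Reduction

A *binary constraint problem* has $D$ variables over a finite alphabet $\Omega$ and a nonempty set of constraints, with at most one for each pair of variables. Each constraint lists the allowed pairs of values. The following is the randomized form of the Parameterized Inapproximability Hypothesis [19].

**Hypothesis 3.1** *There is a constant $\gamma>0$ such that no randomized algorithm that is FPT in $D$ distinguishes satisfiable instances from those in which every assignment violates at least a fraction $\gamma$ of the constraints.*

Guruswami et al. [12] derive the deterministic form from ETH by a reduction from 3-SAT. The same reduction gives Hypothesis 3.1 under randomized ETH.

Fix $\eta\in(0,1)$ and a computable integer-valued function $K(k)>k$. Choose a positive integer $t$, a rational $\beta>0$, and a positive integer $s$ such that

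$$2^{-t}\le\eta/4,\qquad t\beta\le\eta/4,\qquad(1-\gamma)^s\le\beta.\tag{5}$$

These three constants do not depend on the instance.

**Reduction 3.1**

1. A *test* is an $s$-tuple of constraints. List every test $\lceil4sD/\beta\rceil$ times, and index the list by $[q]$. Set $k=q^{2t}$ and $\Lambda=2stK(k)$.

2. Let $|\Sigma|$ be the least power of two that is at least $\Lambda(20\cdot2^q|\Omega|)^{1/D}$. Choose independent uniformly random functions $\pi_y:\Omega\to\Sigma$ for $y\in[q]$.

3. A *record* is a tuple $(i,y,g,\sigma)$. Here $i,y\in[q]$, and $g$ assigns values to the variables of test $i$ so that all its constraints hold. The vector $\sigma\in\Sigma^D$ satisfies $\sigma_x=\pi_y(g(x))$ for each variable $x$ of the test, and is otherwise arbitrary.

4. A record has two *readings*. Reading 1 has *key* $(i,g)$ and *index* $y$. Reading 2 has key $(y,\sigma)$ and index $i$. For a $t$-tuple $R$ of records and $\omega\in\{1,2\}^t$, apply reading $\omega_l$ to the $l$th record. This gives a tuple of keys $\kappa_\omega(R)$ and an index vector $d_\omega(R)\in[q]^t$.

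5. Create a block of coordinates indexed by $[q]^t$ for each pair $(\omega,\kappa)$ that occurs. The point $a^R$ equals $q^te^{d_\omega(R)}-\mathbf 1$ in the block $(\omega,\kappa_\omega(R))$ for each $\omega$, and is zero elsewhere. Output $k$ and the set $\mathcal A$ of all points $a^R$.

All points have the same norm $\rho$, where

$$\rho^2=2^t(q^{2t}-q^t)\le2^tq^{2t}.\tag{6}$$

A convex combination vanishes exactly when, in every block, its weight is uniform over the index vectors. Reading 1 thus asks that the seed be independent of the assigned values. Reading 2 asks that the test be independent of the hashed assignment. We show that, on a no-instance, a combination with small support is far from meeting both demands.

### 3.1 Analysis of the First Reduction

**Lemma 3.1** *Reduction 3.1 is FPT in $D$, and $k$ is bounded by a computable function of $D$. With probability at least $18/19$, the hash family is $(\Lambda,D)$-expanding.*

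*Proof.* The numbers $q$, $k$, and $\Lambda$ are bounded by computable functions of $D$. There are at most $q^2|\Omega|^{2s}|\Sigma|^D$ records, and $|\Sigma|^D\le20(2\Lambda)^D2^q|\Omega|$. Hence the number of points and the dimension are at most a computable function of $D$ times $|\Omega|^{(2s+1)t}$. The exponent is a constant.

Fix a set of $j\le\Lambda$ elements and reveal its $jq$ hash values one at a time. Each repeats an earlier value for the same seed with conditional probability at most $\Lambda/|\Sigma|$. A violation of (4) with $\Delta=D$ requires at least $Dj$ repeats. This has probability at most

$$2^{jq}(\Lambda/|\Sigma|)^{Dj}\le(20|\Omega|)^{-j}.$$

A union bound over all such sets gives at most $\sum_{j\ge1}20^{-j}=1/19$. $\square$

**Lemma 3.2** *If the instance is satisfiable, then $k$ points of $\mathcal A$ sum to zero.*

*Proof.* Let $g^*$ be a satisfying assignment. For each $(i,y)\in[q]^2$, form the record in which $g$ is the restriction of $g^*$ and $\sigma_x=\pi_y(g^*(x))$ for every variable $x$. Take all $q^{2t}$ tuples of these records. For each $\omega$, every key tuple that occurs among them occurs exactly once with each index vector. Every block therefore sums to zero. $\square$

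**Lemma 3.3** *Suppose that every assignment violates at least a fraction $\gamma$ of the constraints, and that the hash family is $(\Lambda,D)$-expanding. Then $\mathcal A$ is $(K(k),(1-\eta)^{-1})$-spread.*

*Proof.* Let $w=\sum_Ru_Ra^R$ be a convex combination of $j\le K(k)$ points. We consider only the records and keys that occur in these points. Let $\mathcal S\subseteq\Omega$ consist of all values $g(x)$ in these records. Then $|\mathcal S|\le2stj\le\Lambda$, so Lemma 2.3 supplies decoders $\Psi_y$ for $\mathcal S$.

For each key, we declare certain indices *special*.

- For a key $(i,g)$, the index $y$ is special if some value of $g$ is hidden at $y$. There are at most $2s\cdot2D\le\beta q$ such indices.
- For a key $(y,\sigma)$, the index $i$ is special if the partial assignment $x\mapsto\Psi_y(\sigma_x)$ is defined on the variables of test $i$ and satisfies its constraints. Extending this assignment arbitrarily shows that there are at most $(1-\gamma)^sq\le\beta q$ such indices.

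Every record has a special index in at least one reading. Indeed, if no value of $g$ is hidden at $y$, then $\Psi_y(\sigma_x)=g(x)$ for all variables of test $i$. In that case $i$ is special for $(y,\sigma)$.

Call an index vector special for a key tuple if at least one of its components is special. For each key tuple, at most a fraction $t\beta$ of the index vectors are special. On the other hand, for each $R$ in the combination, $d_\omega(R)$ is special for $\kappa_\omega(R)$ for all but at most one $\omega$.

Let $u(\omega,\kappa,d)$ be the total weight of the tuples $R$ with $\kappa_\omega(R)=\kappa$ and $d_\omega(R)=d$. The corresponding coordinate of $w$ is

$$q^tu(\omega,\kappa,d)-\sum_{d'}u(\omega,\kappa,d').\tag{7}$$

Sum (7) over the triples for which $d$ is special and $u(\omega,\kappa,d)>0$. There are at most $2^tj$ such triples. The first terms total at least $q^t(2^t-1)$. The subtracted terms total at most $t\beta q^t2^t$. By (5), the sum is at least $q^t2^t(1-\eta/2)$. The Cauchy–Schwarz inequality and (6) now give

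$$\|w\|^2\ge\frac{q^{2t}2^{2t}(1-\eta/2)^2}{2^tj}\ge\frac{(1-\eta)\rho^2}{j}.\qquad\square$$

**Theorem 3.1** *Assume Hypothesis 3.1. Fix $\eta\in(0,1)$ and a computable integer-valued function $K(k)>k$. No randomized algorithm that is FPT in $k$ distinguishes, given $(\mathcal A,k)$, between the following cases.*

*(i) $\mathcal A$ has an exact core set with at most $k$ points.*

*(ii) For every $\epsilon\ge0$, each $\epsilon$-core set of $\mathcal A$ has at least $\min\{K(k),(1-\eta)/(2\epsilon)\}$ points.*

*Moreover, for every computable sequence $\epsilon_k>0$, no such algorithm finds an $\epsilon_k$-core set with fewer than $(1-\eta)/(2\epsilon_k)$ points on all inputs satisfying (i).*

*Proof.* Apply Reduction 3.1. If $0\notin\operatorname{conv}\mathcal A$, replace $\mathcal A$ by the simplex of Remark 2.1 with at least $K(k)/\eta$ vertices. By Lemmas 2.2 and 3.2, yes-instances give case (i). By Lemmas 2.2, 3.1, and 3.3, no-instances give case (ii) with probability at least $18/19$. After reducing its error by repetition, a distinguishing algorithm would contradict Hypothesis 3.1.

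For the last assertion, take $K(k)=k+\lceil1/\epsilon_k\rceil$. Run the supposed algorithm for its allotted time, and check the size of its output and condition (1). A valid output excludes case (ii), so this procedure distinguishes the two cases. $\square$

By Lemma 2.1, the constant $1/2$ is optimal. Taking $\epsilon=0$ in (ii) also shows that, under the same hypothesis, the smallest exact core set has no FPT approximation within any computable function of its size.

## 4 The Second Reduction

A record of Section 3 contains a hash value for every variable, which is too expensive when the number of variables is large. The second reduction hashes a running sum instead. It then applies the resulting argument repeatedly, to force nearly full support.

We start from the following problem. Given nonempty sets $\mathcal V_1,\dots,\mathcal V_N\subseteq\mathbb F_2^{2N}$, with $N\ge2$ and $|\mathcal V_i|\le N^2$, decide whether

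$$0\in\mathcal V_1+\dots+\mathcal V_N.\tag{8}$$

This problem is NP-hard. Given an instance of three-dimensional matching on three copies of $[N]$, let $\mathcal V_i$ contain $e^j+e^{N+l}$ for each triple $(i,j,l)$. A choice of one vector from each set sums to $\mathbf 1$ exactly when it is a perfect matching. Adding $\mathbf 1$ to every member of $\mathcal V_N$ gives the form (8).

We need explicit additive hash functions.

**Lemma 4.1** (Guruswami, Umans, and Vadhan [14, Theorem 3.3]) *Let $G$ be an irreducible polynomial of degree $d$ over $\mathbb F_q$, and let $h,b$ be positive integers. For polynomials $f$ over $\mathbb F_q$ of degree less than $d$, and $y\in\mathbb F_q$, define*

$$\pi_y(f)=\big((f^{h^l}\bmod G)(y)\big)_{l=0}^{b-1}\in\mathbb F_q^b.$$

*This family is $(h^b,(d-1)(h-1)b)$-expanding.*

When $q$ and $h$ are powers of two, the maps $\pi_y$ are additive, as observed in [9]. In characteristic two, a suitable $G$ can be found deterministically in time polynomial in $d$ and $\log q$ [22].

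The reduction has two integer parameters, $p\ge1$ and $b\ge3$. Let $Z$ be the least power of two with $Z\ge64N^2b$, and put

$$h=Z^p,\qquad q=Z^{p+1},\qquad\Sigma=\mathbb F_q^b,\qquad L=Z^{pb-p-2},\qquad r=p+4.\tag{9}$$

Apply Lemma 4.1 with $d=2N$, viewing vectors in $\mathbb F_2^{2N}$ as coefficient lists. We obtain an additive $(\Lambda,\Delta)$-expanding family with

$$\Lambda=Z^{pb}\ge2qLN^2,\qquad\frac{2\Delta}q\le\frac{4Nb}Z\le\zeta:=\frac1{16N}.\tag{10}$$

**Reduction 4.1**

1. Introduce variables $v_i\in\mathcal V_i$ for $i\in[N]$, and *tag variables* $t_{i,y}$ for $0\le i\le N$ and $y\in\mathbb F_q$. The domain of $t_{0,y}$ and $t_{N,y}$ is $\{0\}$. The other tags have domain $\Sigma$. The *rules* are
$$t_{i,y}=t_{i-1,y}+\pi_y(v_i),\qquad i\in[N],\ y\in\mathbb F_q.\tag{11}$$

2. A *view* is a set $W$ of at most $r$ variables, possibly empty. An assignment to $W$ is *valid* if it obeys every rule whose three variables lie in $W$. Let $k$ be the number of views, and order the views arbitrarily.

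3. For each unordered pair of distinct views $W,W'$, create a block of coordinates indexed by the valid assignments to $W\cap W'$.

4. For each view $W$ and valid assignment $g$ to $W$, define a point $a^{W,g}$. For each $W'\ne W$, it has one nonzero entry in the block of $\{W,W'\}$, at the coordinate $g|_{W\cap W'}$. This entry is $+1$ if $W$ precedes $W'$, and $-1$ otherwise. All other entries are zero. Output the set $\mathcal A$ of these points.

The points are distinct. Each has exactly $k-1$ nonzero entries, so they have a common norm $\rho$ with $\rho^2=k-1$.

### 4.1 Analysis of the Second Reduction

A *system of level $l$* is a family $u=(u_W)_{|W|\le l}$, where $u_W$ is a nonnegative measure on the valid assignments to $W$. Its *mass* $M(u)$ is the weight of the empty assignment. Its *size* $S(u)$ is the number of pairs $(W,g)$ with $u_W(g)>0$. Its *error* is

$$E(u)=\sum_{W'\subsetneq W}\big\|u_W|_{W'}-u_{W'}\big\|_1,$$

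where $u_W|_{W'}$ denotes the marginal. In particular, if an event depends only on the variables in $W'\subseteq W$, its measures under $u_W$ and $u_{W'}$ differ by at most $E(u)$.

The main step shows that, on a no-instance, a system with small error must distribute some tag over many values.

**Lemma 4.2** *Suppose that (8) fails. For every system $u$ of level at least five and every $\theta>0$, there is a tag variable $x$ such that*

$$\min\{M(u),L\theta\}\le14N\Big(\sum_\sigma\min\{u_{\{x\}}(\sigma),\theta\}+E(u)\Big).\tag{12}$$

*Proof.* Let $\ell(\theta)$ be the maximum, over the tag variables, of the sum in (12). The case $M(u)=0$ is trivial, so by scaling we may assume $M(u)=1$. Since $\ell(\theta)\ge\min\{1,L\theta\}\,\ell(1/L)$, it suffices to treat $\theta=1/L$. Write $\ell=\ell(1/L)$ and $E=E(u)$. We may assume $E\le1$, so every $u_W$ has total weight at most two.

Call a value $\sigma$ of a tag $x$ *heavy* if $u_{\{x\}}(\sigma)>1/L$, and *light* otherwise. Each tag has at most $2L$ heavy values, and its light values have total weight at most $\ell$.

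We define decoders $\Psi_{i,y}$ inductively, starting with $\Psi_{0,y}(0)=0$. For $i\ge1$, let $\mathcal S_i$ consist of the vectors $z+v$, where $v\in\mathcal V_i$ and $z\ne\bot$ is an output of $\Psi_{i-1,y}$ for some $y$. By (10), $|\mathcal S_i|\le2qLN^2\le\Lambda$. Apply Lemma 2.3 to $\mathcal S_i$; at stage $i$, "hidden" refers to the decoders it provides. Obtain $\Psi_{i,y}$ from these decoders by changing the output to $\bot$ on the light values of $t_{i,y}$. By induction,

$$\mathcal S_i\subseteq\mathcal V_1+\dots+\mathcal V_i.\tag{13}$$

For seeds $y,y'$, consider the event

$$\mathcal F_i(y,y'):\qquad\Psi_{i,y}(t_{i,y})=\Psi_{i,y'}(t_{i,y'})\ne\bot.$$

Let $\mu_i$ be its measure under $u_{\{t_{i,y},t_{i,y'}\}}$, averaged over independent uniform $y$ and $y'$. Then $\mu_0\ge1-E$. We claim that

$$\mu_i\ge\mu_{i-1}-2\ell-4\zeta-6E.\tag{14}$$

To prove this, work in the view $W=\{t_{i-1,y},t_{i-1,y'},v_i,t_{i,y},t_{i,y'}\}$. On the event $\mathcal F_{i-1}(y,y')$, the vector

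$$z=\Psi_{i-1,y}(t_{i-1,y})+v_i=\Psi_{i-1,y'}(t_{i-1,y'})+v_i\tag{15}$$

belongs to $\mathcal S_i$. Lemma 2.3(a), additivity, and (11) give $t_{i,y}=\pi_y(z)$ and $t_{i,y'}=\pi_{y'}(z)$. Thus $\mathcal F_i(y,y')$ holds unless one of these two values is light, or $z$ is hidden at $y$ or at $y'$. Each of the two light events has $u_W$-measure at most $\ell+E$.

To bound the event that $z$ is hidden at $y$, use the second expression in (15). The event is contained in the event that $\Psi_{i-1,y'}(t_{i-1,y'})+v_i$ is defined and hidden at $y$. At a cost of $E$, we may measure the latter under $u_{\{t_{i-1,y'},v_i\}}$. This measure does not depend on $y$ and has total weight at most two. Each vector of $\mathcal S_i$ is hidden for at most a fraction $\zeta$ of the seeds. Averaging over $y$ therefore gives the bound $2\zeta+E$. The same bound holds with $y$ and $y'$ interchanged.

Passing from the two-variable view at stage $i-1$ to $W$, and from $W$ to the two-variable view at stage $i$, costs a further $2E$. This proves (14).

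At the last stage, every tag equals zero. The event $\mathcal F_N(y,y')$ requires that $z=\Psi_{N,y'}(0)$ be defined and that $\pi_y(z)=0$. This vector depends only on $y'$, and it is nonzero by (13) and the failure of (8). It has the same hash as the zero vector for at most a fraction $\zeta$ of the seeds $y$. Hence $\mu_N\le2\zeta$. Summing (14) yields

$$1\le2N\ell+(6N+1)E+(4N+2)\zeta\le7N(\ell+E)+\tfrac12,$$

which proves the lemma. $\square$

Lemma 4.2 places no restriction on the size of the system. It can therefore be applied again after a tag has been fixed.

**Lemma 4.3** *Suppose that (8) fails. For every integer $j\ge0$, every system $u$ of level $j+4$, and every $\theta>0$,*

$$\min\{M(u),L^j\theta\}\le Z^j\big(\theta S(u)+E(u)\big).\tag{16}$$

*Proof.* For $j=0$, it suffices to note that $M(u)>0$ implies $S(u)\ge1$. Let $j\ge1$, and let $x$ be the tag given by Lemma 4.2 with threshold $L^{j-1}\theta$.

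For each value $\sigma$ of $x$, define a system $u^\sigma$ of level $j+3$ as follows. Restrict $u_{W\cup\{x\}}$ to the event $x=\sigma$, without normalizing, and let $u^\sigma_W$ be its marginal on $W$. Then $M(u^\sigma)=u_{\{x\}}(\sigma)$.

Each positive entry of $u$ is used for at most one $\sigma$ and at most two sets $W$. Hence $\sum_\sigma S(u^\sigma)\le2S(u)$. For $W'\subsetneq W$,

$$\sum_\sigma\big\|u_W^\sigma|_{W'}-u^\sigma_{W'}\big\|_1=\big\|u_{W\cup\{x\}}|_{W'\cup\{x\}}-u_{W'\cup\{x\}}\big\|_1.$$

The right side is either zero or a term of $E(u)$, and each such term arises from at most three pairs $(W',W)$. Hence $\sum_\sigma E(u^\sigma)\le3E(u)$.

Lemma 4.2 and the induction hypothesis now give

$$\begin{aligned}\min\{M(u),L^j\theta\}&\le14N\Big(\sum_\sigma\min\{M(u^\sigma),L^{j-1}\theta\}+E(u)\Big)\\&\le14N\Big(Z^{j-1}\big(2\theta S(u)+3E(u)\big)+E(u)\Big).\end{aligned}$$

Since $56N\le Z$, this implies (16). $\square$

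We now return to the geometry.

**Lemma 4.4** *If (8) holds, then $k$ points of $\mathcal A$ sum to zero. Otherwise, $\mathcal A$ is $(K,B)$-spread with*

$$K=\tfrac12(L/Z)^p,\qquad B=9k^4Z^{2p}.$$

*Proof.* Suppose that $v_1+\dots+v_N=0$ with $v_i\in\mathcal V_i$. Setting $t_{i,y}=\pi_y(v_1+\dots+v_i)$ satisfies all the rules. For each view, take the point given by the restriction of this assignment. In each block, the two nonzero contributions cancel.

Now suppose that (8) fails, and let $w$ be a convex combination of $j\le K$ points. Its weights form a system $u$ of level $r=p+4$ with $S(u)\le j$. Write $M=M(u)$ and $E=E(u)$. If $M>0$, then Lemma 4.3 with $\theta=M/L^p$ gives $M\le M/2+Z^pE$. Thus $M\le2Z^pE$ in all cases.

The total weight of all views is one. Comparing each view with the empty view gives

$$1\le kM+E\le3kZ^pE.$$

For $W'\subsetneq W$, the block of $w$ belonging to $\{W,W'\}$ is $\pm(u_W|_{W'}-u_{W'})$. Hence $\|w\|_1\ge E$. Since $w$ has at most $kj$ nonzero entries and $\rho^2\le k$,

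$$\frac{\|w\|^2}{\rho^2}\ge\frac{E^2}{k^2j}\ge\frac1{9k^4Z^{2p}j}.\qquad\square$$

**Lemma 4.5** *For every $\delta\in(0,1/2)$, there are constants $p$, $c$, and $b_0$ such that, for all $N\ge2$ and $b\ge b_0$, the output of Reduction 4.1 satisfies*

$$k\le B\le Z^c\le m^\delta,\qquad K\ge m^{1-\delta},\qquad n\le m,\qquad Z^b\le m\le Z^{cb}.$$

*The reduction takes time polynomial in $m$.*

*Proof.* There are $N+(N+1)q<Z^{p+2}$ variables, so $k\le Z^{(p+2)r}$. Consequently, $k\le B\le Z^c$ for a constant $c$ depending only on $p$.

Every domain has at most $|\Sigma|=Z^{(p+1)b}$ elements. A view consisting of $r$ tags $t_{1,y}$ has exactly $|\Sigma|^r$ valid assignments. Therefore

$$Z^{(p+1)br}\le m\le Z^{(p+1)br+(p+2)r}.$$

After increasing $c$, this gives the stated bounds on $m$. It also gives $Z^c\le m^\delta$ for large $b$.

Next, $K\ge Z^{p(pb-p-3)-1}$. As $b\to\infty$, the ratio of this exponent to $(p+1)br+(p+2)r$ tends to $p^2/((p+1)(p+4))$. Choose $p$ so that this limit exceeds $1-\delta$. Then $K\ge m^{1-\delta}$ for large $b$.

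Distinct views share at most $r-1$ variables. Hence $n\le k^2|\Sigma|^{r-1}\le m$ for large $b$. None of these conditions on $b$ depends on $N$. Finally, the points can be listed by enumerating at most $k|\Sigma|^r\le m^2$ assignments. $\square$

**Theorem 4.1** *For every $\delta\in(0,1/2)$, it is NP-hard to distinguish between the following cases, given a set $\mathcal A$ of $m$ integer points in $\mathbb R^n$ with $n\le m$.*

*(i) $\mathcal A$ has an exact core set with at most $m^\delta$ points.*

*(ii) For every $\epsilon\ge0$, each $\epsilon$-core set of $\mathcal A$ has at least $\min\{m^{1-\delta},m^{-\delta}/(2\epsilon)\}$ points.*

*Proof.* Use Reduction 4.1 with the constants $p$ and $b=b_0$ of Lemma 4.5. Then $m$ is polynomial in $N$. If (8) holds, Lemmas 2.2, 4.4, and 4.5 give (i).

If (8) fails, the output is $(m^{1-\delta},m^\delta)$-spread. When $0\notin\operatorname{conv}\mathcal A$, we replace it by the simplex with $m$ vertices. Since $m^\delta\ge2$, Remark 2.1 shows that this simplex is also $(m^{1-\delta},m^\delta)$-spread. In either case, Lemma 2.2 gives (ii). $\square$

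**Corollary 4.1** *Fix $\delta>0$ and a rational $\gamma\in(0,1]$. Unless $\mathrm P=\mathrm{NP}$, the smallest size of an $\epsilon$-core set cannot be approximated in polynomial time within a factor $m^{1-\delta}$ for $\epsilon=0$, or within a factor $(1/\epsilon)^{1-\delta}$ for $\epsilon=1/\lceil m^\gamma\rceil$.*

*Proof.* Apply Theorem 4.1 with a sufficiently small $\delta'$. The ratio between the two cases is at least $m^{1-2\delta'}$ for $\epsilon=0$. It is at least $m^{\gamma-2\delta'}/2$ for $\epsilon=1/\lceil m^\gamma\rceil$. $\square$

A stronger assumption reduces the loss to a power of $\log m$.

**Corollary 4.2** *Suppose that $\mathrm{NP}\not\subseteq\bigcap_{\gamma>0}\mathrm{DTIME}(2^{N^\gamma})$. For every $\delta\in(0,1/2)$, there is a constant $C$ such that no deterministic polynomial-time algorithm distinguishes the cases of Theorem 4.1 when $m^\delta$ and $m^{-\delta}$ are replaced by $(\log m)^C$ and $(\log m)^{-C}$. The term $m^{1-\delta}$ is unchanged.*

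*Proof.* By assumption, there is a rational $\gamma>0$ such that (8) cannot be decided in time $2^{O(N^{2\gamma})}$. Repeat the proof of Theorem 4.1 with $b=\max\{b_0,\lceil N^\gamma\rceil\}$. Then $N^\gamma\le\log m=O(N^\gamma\log N)$, and $k\le B\le Z^c\le(\log m)^C$ for a constant $C$. An algorithm polynomial in $m$ would decide (8) too quickly. $\square$

## 5 Extensions

The spread property also limits sparsity in several related problems. In Sections 5.2–5.4, $\mathcal A$ is the output of Reduction 4.1 with the constants used in Theorem 4.1. We may assume that $0\in\operatorname{conv}\mathcal A$, since otherwise linear programming already decides (8). Thus either the origin is the average of at most $m^\delta$ points, or $\mathcal A$ is $(m^{1-\delta},m^\delta)$-spread, and it is NP-hard to tell which.

### 5.1 Covering Core Sets

Another common definition requires that the minimum enclosing ball of $\mathcal X$, enlarged about its center by the factor $1+\epsilon$, contain $\mathcal A$. This implies (1). For $\epsilon=0$, the two definitions agree because the minimum enclosing ball is unique. The hardness results of Sections 3 and 4 therefore hold for this definition too. We do not claim that the constant $1/2$ is optimal for it.

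### 5.2 Sparse Convex Combinations

The argument of Lemma 2.1 produces a convex combination of at most $j$ points with squared norm at most $\rho^2/j$. Suppose that the origin is promised to be the average of at most $m^\delta$ points. It is still NP-hard to find a convex combination of any number $j\le m^{1-\delta}$ of points whose squared norm is below $m^{-\delta}\rho^2/j$, since such a combination would contradict (3). Thus, unless $\mathrm P=\mathrm{NP}$, the Frank–Wolfe trade-off between sparsity and error is optimal up to the factor $m^\delta$, even on inputs with a very sparse exact solution.

Similarly, consider the system $\sum_iu_ia^i=0$, $\sum_iu_i=1$, whose coefficients lie in $\{0,\pm1\}$. Since $\delta$ is arbitrary, the sparsest nonnegative solution of such a system is NP-hard to approximate within $m^{1-\delta}$ for every $\delta>0$.

### 5.3 Support Vector Machines

Let $\mu>0$, and take $(a^i,\mu)$ as positive examples for a classifier through the origin. The point $(0,\mu)$ lies in their convex hull, so the maximum margin is $\mu$. On yes-instances, the optimal classifier is a nonnegative combination of at most $m^\delta$ examples.

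Up to scaling, a nonzero nonnegative combination of $j$ examples has the form $(w,\mu)$, where $w$ is a convex combination of $j$ points. Its margin is at most $\mu^2/(\|w\|^2+\mu^2)^{1/2}$. A margin of at least $\mu/2$ therefore requires $\|w\|^2\le3\mu^2$. On no-instances, this forces

$$j\ge\min\{m^{1-\delta},\;m^{-\delta}\rho^2/(3\mu^2)\}.$$

Hence it is NP-hard to attain half the maximum margin with a nonnegative combination of fewer examples, even when $m^\delta$ examples attain the maximum. The usual upper bound is $O(1+\rho^2/\mu^2)$ [10].

### 5.4 Zero-Sum Games

Pad the points with zeros so that the dimension is a power of two, and let $H$ be a Hadamard matrix of that order. Consider the game whose $i$th column is $(Ha^i,-Ha^i)/\rho^2$, in which the column player minimizes. Since $\|a^i\|_1=\rho^2$, the payoffs lie in $[-1,1]$. The game has at most $4m$ rows, and its value is zero. On yes-instances, some optimal strategy uses at most $m^\delta$ columns.

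On no-instances, a strategy $u$ using $j\le m^{1-\delta}$ columns concedes

$$\|Hw\|_\infty/\rho^2\ge\|w\|/\rho^2\ge m^{-\delta}/\sqrt j,$$

where $w=\sum_iu_ia^i$ and we used $\rho^2\le m^\delta$. It is therefore NP-hard to find an $\epsilon$-optimal strategy with fewer than $\min\{m^{1-\delta},m^{-2\delta}/\epsilon^2\}$ columns, even when an optimal one uses at most $m^\delta$. Sampling gives $O(\epsilon^{-2}\log m)$ columns [1, 18].

## 6 Concluding Remarks

The regular simplex shows that some inputs need core sets of size about $1/(2\epsilon)$. Under randomized ETH, this is also the best size that efficient algorithms can guarantee on inputs with far smaller exact core sets. Under $\mathrm P\ne\mathrm{NP}$ alone, the same conclusion holds for $\epsilon\ge1/m$, up to an arbitrarily small power of $m$. A general explanation of the small core sets produced by away steps must therefore use properties of the data beyond the existence of a small core set.

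Two questions remain open. The first is whether the constant $1/2$ can be obtained from $\mathrm P\ne\mathrm{NP}$. The second is whether the same trade-off between size and accuracy holds for coefficients of either sign, since both of our analyses use nonnegativity.
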